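# Obstructions to Stable Adversarial Training Without Gradient Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsirigotis et al. proposed XOR-type objectives in the hope that a good choice of losses could replace gradient penalties, and left their local stability open. We prove limits on this approach. Suppose the generator ends, and the critic begins, with a dense linear layer, of widths $n$ and $m$. If the data span a subspace of codimension at least $m+n$, then gradient flow and alternating stochastic gradient descent conserve a determinant, for every penalty-free objective and at any depth. From almost every initialization, all generated samples then stay a fixed distance from the data unless the weights are unbounded. The same identity bounds from below the total gradient penalty that any objective needs. For such critics of arbitrary width, a point mass in the plane defeats the local stability of every smooth objective of the critic's scores, under a nondegeneracy condition on the critic's loss. Finally, every desirable XORGAN equilibrium with a nonzero generator block in its Jacobian is unstable. This last result holds for smooth models with a linear last critic layer and at least two identifiable generator directions, under the usual manifold assumptions.

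## 1 Introduction

Zero-centered gradient penalties [3, 4] make the training of Generative Adversarial Networks (GAN) [2] locally convergent even when the data have lower-dimensional support. They can also reduce sample quality [5]. Tsirigotis, Hjelm, Courville and Mitkas [1] therefore looked for stability in the objectives alone. Their non zero-sum XORGAN has equilibria at which the critic's input gradient need not vanish, and the Jacobian there has only real, nonpositive eigenvalues. They left a proof of asymptotic stability to future work.

We ask whether their eigenvalue result can be improved to stability, and whether some other objective could succeed instead. In the following settings the answer is negative.

- **Every penalty-free objective, high codimension.** With dense linear layers where the two networks meet, and data of codimension at least the sum of their widths, almost no run of gradient flow or alternating gradient descent converges to the data with bounded weights (theorem 3.2).
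- **Every nondegenerate smooth score objective, any width.** On a point mass in dimension at least two, gradient flow is not locally stable for any smooth critic with a dense first layer and an output bias (theorem 3.6).
- **XORGAN, general data.** Under the assumptions of section 3.3, which include two identifiable generator directions, a desirable equilibrium is unstable whenever the generator block computed in [1] has a negative eigenvalue (theorem 3.7).

### 1.1 Discussion on earlier counterexamples

The counterexamples we know of fix a loss, or a zero-sum family of losses, together with a simple critic. Nagarajan and Kolter [6] found cycles for the Wasserstein loss. The standard test case is the following.

**Proposition 1.1** (***The Dirac-GAN (Mescheder et al. [3])***)

Let $P=\delta_0$ and $Q_\theta=\delta_\theta$ on the real line, and let $C_\psi(x)=\psi x$. For a zero-sum objective $f(\psi\theta)+f(0)$, with $f\in C^1$ and $f'\neq0$, gradient flow conserves $\theta^2+\psi^2$. For the non-saturating GAN objective, the flow converges to $(0,0)$.

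Huang et al. [7] extended the first statement to the relativistic loss. The second statement shows that this test cannot exclude objective design, since a non zero-sum objective passes it. Versions of the one-dimensional example have been used to support XORGAN [1], a regression loss [8] and pairwise discriminators [9]. Our results show that the picture changes in dimension two.

Our conservation law has two precedents. Bailey et al. [10] showed that alternating updates in a bilinear game are shears, which preserve phase-space volume. Du et al. [11] derived quadratic invariants of adjacent layers trained on one common loss. Here the two layers are trained on unrelated nonlinear losses, so neither kind of conservation need hold. However, the updates still act as shears on the columns of a single weight matrix, and this gives an invariant of each individual run.

## 2 Methodology

Let $P$ be the data distribution on $\mathbb R^d$, let $Z$ be the latent distribution, and let $Q_\theta=G_\theta\#Z$. In sections 3.1 and 3.2 the models are

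$$G_\theta(z)=U\,h_\xi(z),\qquad C_\psi(x)=F_\phi(Wx),\qquad U\in\mathbb R^{d\times n},\quad W\in\mathbb R^{m\times d}. \tag{1}$$

Here $\theta=(U,\xi)$, $\psi=(W,\phi)$, and $h_\xi$, $F_\phi$ are arbitrary networks. The last coordinate of $h_\xi$ equals $1$, so the last column of $U$ is the generator's output bias.

Let $V$ be the linear span of $\operatorname{supp}P$ and let $k=d-\dim V$. Let the rows of $\Pi\in\mathbb R^{k\times d}$ be an orthonormal basis of $V^\perp$. We write $U_\perp=\Pi U$ and $W_\perp=W\Pi^T$.

The critic ascends a loss $L_C$ and the generator descends a loss $L_G$. *Gradient flow* is the system

$$\dot\theta=-\nabla_\theta L_G,\qquad \dot\psi=\nabla_\psi L_C. \tag{2}$$

*Alternating descent* is any sequence of minibatch gradient steps in which one player moves at a time, with any order and step sizes.

**Definition 2.1** (***Classes of objectives***)

Draw independent samples $x_1,\dots,x_j\sim P$ and $y_i=G_\theta(z_i)$, $i\le j$.

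An objective is *penalty-free* if each player's minibatch loss is a differentiable function of the vectors $Wx_i$ and $Wy_i$. This function may be chosen anew at each time, using the latents, the other parameters and the history of the run.

It is a *score objective* if the two minibatch losses are fixed functions $\ell_C,\ell_G$ of the $2j$ scores $C_\psi(x_i)$, $C_\psi(y_i)$.

In both cases $L_C$ and $L_G$ are the expected minibatch losses.

Score objectives include the minimax, non-saturating, least-squares, unconstrained Wasserstein, relativistic and XORGAN losses. Penalty-free objectives also include feature matching, minibatch discrimination and kernel losses on the critic's features.

For local statements we assume that the models and losses are smooth, and that $P$ and $Z$ have compact support.

**Definition 2.2** (***Stability***)

A stationary point of (2) is a *desirable equilibrium* if $Q_\theta=P$ and $C_\psi$ equals a constant $c^*$ on $\operatorname{supp}P$. Such an equilibrium is:

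- *flat* if $U_\perp=0$ and $W_\perp=0$;
- *locally stable* if it has a neighborhood in which every desirable equilibrium is Lyapunov stable, and from which every trajectory satisfies $Q_{\theta(t)}\to P$ weakly;
- *repellent* if it has a neighborhood that Lebesgue-almost every trajectory starting in it leaves.

A repellent equilibrium is not Lyapunov stable. An equilibrium whose Jacobian has an eigenvalue with positive real part is repellent. Indeed, by the center-stable manifold theorem [12, Theorem III.7], the trajectories that stay near it start on a $C^1$ disc of positive codimension.

## 3 Theoretical Results

### 3.1 Global Analysis of Penalty-Free Objectives

We collect the weights normal to the data into one matrix, and consider the volume spanned by its columns:

$$X=\big[\,U_\perp\;\;W_\perp^T\,\big]\in\mathbb R^{k\times(n+m)},\qquad \mathrm{Vol}=\sqrt{\det X^TX}.$$

For the flow, we assume that the matrices $A$ and $B$ below are locally integrable in time.

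**Lemma 3.1** (***Conservation of normal volume***)

For the models (1) and every penalty-free objective, $\mathrm{Vol}$ is constant under gradient flow and under alternating descent.

*Proof:* Let $\ell$ be either player's minibatch loss. Let $g_i$ and $g_i'$ be its gradients with respect to $Wx_i$ and $Wy_i$, and put $A_\ell=\sum_i g_i'\,h_\xi(z_i)^T$. The chain rule gives

$$\nabla_U\ell=W^TA_\ell,\qquad \nabla_W\ell=\sum_i g_ix_i^T+A_\ell U^T .$$

Since $\Pi x_i=0$, the normal parts of these gradients are $W_\perp^TA_\ell$ and $A_\ell U_\perp^T$. Hence, for some $m\times n$ matrices $A$ and $B$, a generator step, a critic step and the flow take the forms

$$X\leftarrow X\begin{pmatrix}I&0\\-A&I\end{pmatrix},\qquad X\leftarrow X\begin{pmatrix}I&B^T\\0&I\end{pmatrix},\qquad \dot X=X\begin{pmatrix}0&B^T\\-A&0\end{pmatrix}. \tag{3}$$

The first two factors have determinant one. The third has trace zero, so Liouville's formula gives $X(t)=X(0)\Phi(t)$ with $\det\Phi(t)=1$. Multiplying $X$ on the right by $\Phi$ multiplies $\mathrm{Vol}$ by $|\det\Phi|$. □

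**Theorem 3.2** (***Lower bound for every penalty-free objective***)

Consider the models (1) with $k\ge m+n$. For almost every initial $(U,W)$, the initial volume $\mathrm{Vol}_0$ is positive. Under gradient flow or alternating descent on any penalty-free objective, at every time and for every $z$,

$$\operatorname{dist}\big(G_\theta(z),V\big)\;\ge\;\frac{\mathrm{Vol}_0}{\|U\|^{n-1}\,\|W\|^{m}}, \tag{4}$$

where $\|\cdot\|$ is the operator norm. The Wasserstein-1 distance between $Q_\theta$ and $P$ obeys the same bound. In particular, it is bounded away from zero on every such run with bounded weights.

*Proof:* Since $k\ge m+n$, almost every $X$ has independent columns. Replace the last column of $U_\perp$ by $U_\perp h_\xi(z)$. This adds to it a combination of the other columns, so $\mathrm{Vol}$ is unchanged. The new column has length $\operatorname{dist}(G_\theta(z),V)$. Hadamard's inequality and lemma 3.1 give (4). Since $P$ is supported in $V$, any coupling moves each generated sample at least this far. □

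For a training set of $N_0$ points, the dimension hypothesis holds whenever $d\ge N_0+m+n$. For $m=n=1$, $\mathrm{Vol}$ is the area spanned by two vectors, and lemma 3.1 is the analogue of conservation of angular momentum under a central force.

The same computation measures the effect of a gradient penalty.

**Proposition 3.3** (***Total penalty needed by any objective***)

In the setting of theorem 3.2, let $F_\phi$ be $C^2$ and subtract $\frac{\gamma(t)}2\,\mathbb E|\nabla_xC_\psi(x)|^2$ from $L_C$. The point $x$ may be real, generated, or an interpolation of the two. Under gradient flow,

$$\mathrm{Vol}(t)=\mathrm{Vol}_0\,e^{-\Lambda(t)},\qquad \Lambda(t)=\int_0^t\gamma\;\mathbb E|\nabla F_\phi(Wx)|^2\,dt' .$$

Hence reaching Wasserstein-1 distance $\varepsilon$ at time $t$, with $\|U\|,\|W\|\le R$, requires

$$\Lambda(t)\ge\log\frac{\mathrm{Vol}_0}{\varepsilon R^{m+n-1}} .$$

*Proof:* Put $f=\nabla F_\phi(Wx)$, so that $\nabla_xC_\psi=W^Tf$. Then

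$$\nabla_W\tfrac12|W^Tf|^2=ff^TW+\big(\nabla^2F_\phi(Wx)\,WW^Tf\big)x^T .$$

The vector $\Pi x$ is a multiple of $U_\perp h_\xi(z)$, so the second term only changes $B$ in (3). The first term places $-\gamma\,\mathbb E[ff^T]$ in the lower right block. Liouville's formula gives the identity, and Hadamard's inequality gives the bound as before. □

So if the weights and $\nabla F_\phi$ stay bounded, no objective allows an integrable penalty schedule $\gamma$.

**Remark 3.4** (***Sharpness***)

(a) *The exponent is attained.* Take $P=\delta_0$ in $\mathbb R^2$, $G_\theta=\theta$, $C_\psi(x)=\psi\cdot x$ and a constant $\gamma\in(0,2)$. Every objective satisfies $|\theta||\psi|\ge\mathrm{Vol}_0e^{-\gamma t}$. The Wasserstein losses give $\dot\theta=\psi$ and $\dot\psi=-\theta-\gamma\psi$. As in [3], the eigenvalues are $-\gamma/2\pm i\sqrt{1-\gamma^2/4}$, so $|\theta||\psi|=O(e^{-\gamma t})$.

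(b) *The threshold $m+n$ is exact for alternating descent on penalty-free objectives.* Let $P=\delta_0$ and $d=k<m+n$, and use batches whose features $h_\xi(z_i)$ span $\mathbb R^n$. Linear losses then realize every $A$ and $B$ in (3). The resulting shears include all elementary shears between the two blocks, and their commutators give those within a block. So they generate $SL_{m+n}(\mathbb R)$. Choose a unit vector $e\in\ker X$. Let $\Phi$ multiply $e^\perp$ by $1/2$ and $e$ by $2^{m+n-1}$. Then $\det\Phi=1$ and $X\Phi=X/2$. Repeating a finite sequence of steps with product $\Phi$ drives $U$ and $W$ to zero.

### 3.2 Critics of Arbitrary Width

Wide networks escape theorem 3.2, but two normal directions still obstruct local stability. At a flat equilibrium of a score objective, let $\alpha$ be the sum of the partial derivatives of $\ell_G$ in the generated scores, evaluated at $(c^*,\dots,c^*)$. Define $\beta$ in the same way from $\ell_C$. Also put

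$$N=\mathbb E_z\big[\nabla F_\phi(WG_\theta(z))\,h_\xi(z)^T\big].$$

**Proposition 3.5** (***Orbits that the scores cannot see***)

Consider the models (1) with $k\ge2$, a smooth score objective and a flat equilibrium.

1. If $\beta N=0$, there are stationary points with $Q_\theta\ne P$ arbitrarily close to it.
2. If $N\ne0$ and $\alpha\beta>0$, there are periodic orbits arbitrarily close to it, along which $\mathbb E\operatorname{dist}(G_\theta(z),V)$ is a positive constant.
3. If $N\ne0$ and $\alpha\beta<0$, it is repellent.

*Proof:* The losses depend on $U_\perp$ and $W_\perp$ only through the product $W_\perp U_\perp$. Hold all other parameters at their equilibrium values. Whenever this product vanishes, those parameters have zero velocity, and the flow in (3) reads

$$\dot U_\perp=-\alpha W_\perp^TN,\qquad \dot W_\perp=\beta NU_\perp^T. \tag{5}$$

Thus every solution of (5) with $W_\perp U_\perp\equiv0$ solves the full nonlinear system. Since the product is quadratic, (5) is also a decoupled block of the Jacobian.

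If $\beta N=0$, take $W_\perp=0$ and shift the generator's bias off $V$. This proves the first claim.

Otherwise, choose a unit vector $e$ with $N^TNe=\lambda e$ and $\lambda>0$. Substituting $U_\perp=ue^T$ and $W_\perp=Ne\,\bar u^T$, with $u,\bar u\in\mathbb R^k$, reduces (5) to

$$\dot u=-\alpha\lambda\bar u,\qquad \dot{\bar u}=\beta u .$$

If $\alpha\beta<0$, this system has a positive eigenvalue. If $\alpha\beta>0$, put $\omega=\sqrt{\alpha\beta\lambda}$ and take

$$u=\varepsilon(\cos\omega t,\sin\omega t,0,\dots,0),\qquad \bar u=-\dot u/(\alpha\lambda).$$

Then $u\perp\bar u$, so $W_\perp U_\perp\equiv0$. Moreover, $\operatorname{dist}(G_\theta(z),V)=\varepsilon|e\cdot h_\xi(z)|$, whose mean is positive because $Ne\neq0$. □

The second case includes the non-saturating loss. Along these orbits every score equals $c^*$, so the curvature of the loss, which provides the damping in proposition 1.1, has no effect.

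The only objectives that escape proposition 3.5 have $\alpha=0$. This is the feature of XORGAN that frees the critic's gradient at equilibrium. One example covers these objectives too. Write $\bar\ell(c)=\ell_C(c,\dots,c)$.

**Theorem 3.6** (***One example for all nondegenerate score objectives***)

Let $P=\delta_0$ in $\mathbb R^d$ with $d\ge2$, and let $G_\theta=\theta$. Let $C_\psi(x)=F_\phi(Wx)$ be any smooth critic with a trainable output bias. Take any smooth score objective and any flat equilibrium such that either $\bar\ell''(c^*)\neq0$ or $\bar\ell$ is constant near $c^*$.

Then every neighborhood of this equilibrium contains a repellent desirable equilibrium, or an entire trajectory on which $|\theta|$ is a positive constant. In particular, the equilibrium is not locally stable.

The first condition on $\bar\ell$ holds for logistic and least-squares critics. The second holds for Wasserstein and relativistic critics. The generator's loss is only assumed smooth. The proof is in section 5.2.

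### 3.3 Stability Analysis of XORGAN

We now drop the form (1), and the data need not lie in a proper subspace. Write $T=\tanh(C_\psi/2)$, so that the sigmoid of $\pm C_\psi$ is $(1\pm T)/2$. The objectives of [1, definition 3.3] are

$$L_C=\mathbb E_P\log\tfrac{1+T}2+\mathbb E_{Q_\theta}\log\tfrac{1-T}2,$$

$$L_G=\big(\mathbb E_{P\otimes P}+\mathbb E_{Q_\theta\otimes Q_\theta}\big)\log\tfrac{1+T(x)T(y)}2+2\,\mathbb E_{P\otimes Q_\theta}\log\tfrac{1-T(x)T(y)}2 .$$

Define

$$\mathcal M_G=\{\theta:Q_\theta=P\},\qquad \mathcal M_D=\{\psi:C_\psi=0\text{ on }\operatorname{supp}P\},$$

$$s(\theta,\psi)=\mathbb E_{Q_\theta}C_\psi-\mathbb E_PC_\psi,\qquad a=\nabla_\theta s .$$

The points of $\mathcal M_G\times\mathcal M_D$ are the equilibria found in [1]. The generator block of the Jacobian there is $J_{\theta\theta}=-\frac12aa^T$. At such a point $(\theta^*,\psi^*)$ we assume the following.

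- **(A1)** $\mathcal M_D$ is locally a smooth manifold, with tangent space at $\psi^*$ equal to the kernel of $K_D=\mathbb E_P[\nabla_\psi C\,\nabla_\psi C^T]$.
- **(A2)** $\mathcal M_G$ is locally a smooth manifold, with tangent space at $\theta^*$ equal to the kernel of $K_G=\partial_\theta\nabla_\psi s(\theta^*,\psi^*)$.
- **(A3)** The critic's last layer is linear. That is, $C_\psi(x)$ is a linear function of a block $w$ of $\psi$.

The first two are the usual reparameterization assumptions; compare [1, 3, 6]. The codimension of $\mathcal M_G$ is the number of identifiable generator directions.

**Theorem 3.7** (***Instability of XORGAN***)

Assume (A1)–(A3) and $\operatorname{codim}\mathcal M_G\ge2$. If $J_{\theta\theta}\ne0$ at $(\theta^*,\psi^*)$, then this equilibrium is repellent. The initial points whose trajectories converge to any equilibrium satisfying these hypotheses form a null set.

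The proof is in section 5.3.

The codimension hypothesis is necessary. If $\operatorname{codim}\mathcal M_G=1$ and $J_{\theta\theta}\neq0$, all eigenvalues normal to the manifold of equilibria are negative, and the equilibrium is stable. This is the situation of the one-dimensional Dirac example with an affine critic $\psi_0x+\psi_1$.

In dimension $d\ge2$, that same model satisfies (A1)–(A3) with $a=\psi_0$, so every desirable equilibrium with $\psi_0\ne0$ is repellent. Theorem 3.2 adds that $|\theta||\psi_0|\ge\mathrm{Vol}_0$. Hence no compact set of desirable equilibria attracts a set of positive measure.

Theorem 3.7 also applies to data of codimension one. An example is a uniform distribution on a segment in the plane, with a translating generator and an affine critic.

## 4 Conclusions and Future Work

The eigenvalue result of [1] cannot in general be improved to stability. Changing the losses does not repair this in the settings of theorems 3.2 and 3.6. In the first of these settings, every objective needs total penalty at least $\log(1/\varepsilon)-O(1)$ to reach accuracy $\varepsilon$ by gradient flow with bounded weights.

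The conservation law concerns plain gradient updates of two dense layers. It does not cover momentum, Adam, simultaneous or extragradient steps, weight decay, spectral normalization, instance noise or replay buffers. The local theorems allow the generator to converge while the critic drifts, and the periodic orbits of proposition 3.5 form a null set. We have also not classified the XORGAN equilibria with $J_{\theta\theta}=0$. It remains open whether a bound like (4) holds for curved data manifolds that span the whole space.

## 5 Supplementary Material

### 5.1 Dynamics near a Manifold of Equilibria

Let a smooth vector field vanish on a smooth manifold $\mathcal M$. At each $e\in\mathcal M$, its Jacobian $J(e)$ annihilates $T_e\mathcal M$. It therefore induces a linear map $J^\perp(e)$ on the quotient by $T_e\mathcal M$. The next lemma adapts the standard picture of center manifolds and stable fibers [13], and we prove it directly.

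**Lemma 5.1** (***Trajectories that stay near a neutral equilibrium***)

Suppose that for all $e\in\mathcal M$ near $e^*$, zero is a semisimple eigenvalue of $J^\perp(e)$ of constant positive multiplicity, and all other eigenvalues have negative real part. Then there are smooth coordinates $(p,q,\eta)$ centered at $e^*$ in which $\mathcal M=\{p=q=0\}$ and the $p$-directions represent $\ker J^\perp$. Let $\mathcal B_\delta=\{|p|,|q|,|\eta|\le\delta\}$.

1. There is a constant $\kappa_1$ such that the following holds for all small $\delta$. Apart from a null set of initial points, every trajectory that stays in $\mathcal B_\delta$ satisfies
$$p\ne0\quad\text{and}\quad|q|\le\kappa_1|p|^2\qquad\text{for all large }t. \tag{6}$$
2. If also $\ker J(e^*)=T_{e^*}\mathcal M$, then $e^*$ is repellent.

*Proof:* Choose coordinates that straighten $\mathcal M$, with $\eta$ running along it. The spectral projection onto $\ker J^\perp$ is smooth in $\eta$. So an $\eta$-dependent linear change of the normal coordinates gives

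$$\dot p=O(r^2),\qquad \dot q=H(\eta)q+O(r^2),\qquad \dot\eta=\Xi(\eta)(p,q)+O(r^2), \tag{7}$$

where $r=|p|+|q|$ and $\Xi(\eta)$ is linear. The time derivative of the change of basis is absorbed in the remainders, since $\dot\eta=O(r)$. The block $q$ may be empty.

By Lyapunov's equation, we can choose the basis so that $q\cdot H(\eta)q\le-\lambda|q|^2$ near $e^*$, with $\lambda>0$. Thus

$$|\dot p|\le\kappa r^2,\qquad \tfrac d{dt}|q|\le-\lambda|q|+\kappa r^2 .$$

Derivatives of norms are upper right derivatives, and all constants are independent of $\delta$.

*First claim.* Suppose that a trajectory staying in $\mathcal B_\delta$ has $|q|<|p|$ at some time. While $|q|\le|p|$ we have $|\dot p|\le4\kappa|p|^2$, so $p$ cannot reach zero. On the boundary $|q|=|p|$,

$$\tfrac d{dt}\big(|q|-|p|\big)\le-\lambda|p|+8\kappa|p|^2<0,$$

so the inequality persists. The ratio $y=|q|/|p|^2$ then satisfies

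$$\dot y\le-\lambda y+4\kappa+8\kappa|p|y\le-\tfrac\lambda2y+4\kappa .$$

This gives (6) with $\kappa_1=9\kappa/\lambda$.

It remains to consider the closed set $\Sigma$ of initial points whose trajectories stay in $\mathcal B_\delta$ with $|p|\le|q|$ at all times. Along these, $\frac d{dt}|q|\le-\frac\lambda2|q|$, so $r(t)\le\rho(t):=2\delta e^{-\lambda t/2}$.

Take two such trajectories with the same initial $q$ and $\eta$, and let $\Delta$ denote their difference. The first derivatives of the remainders in (7) are $O(r)$. Put $Y=|\Delta p|+|\Delta q|+\epsilon_0|\Delta\eta|$. For a sufficiently small fixed $\epsilon_0>0$, (7) gives

$$\dot Y\le\big(\tfrac\lambda4+O(\rho)\big)Y,\qquad |\Delta\dot p|=O(\rho Y).$$

Hence $Y(t)=O(e^{\lambda t/4})\,|\Delta p(0)|$, and so

$$|\Delta p(\infty)-\Delta p(0)|=O(\delta)\,|\Delta p(0)| .$$

Since $\Delta p(\infty)=0$, small $\delta$ forces $\Delta p(0)=0$. So $\Sigma$ meets each slice of fixed $(q,\eta)$ in at most one point, and it is null by Fubini's theorem.

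*Second claim.* By (7), the kernel hypothesis means that $|\Xi(0)(p,0)|\ge\kappa_2|p|$ for some $\kappa_2>0$. Suppose a trajectory stays in $\mathcal B_\delta$ and satisfies the conditions in (6) from time $t_0$ on. Put $\varepsilon=|p(t_0)|$.

For small $\tau$ and $0\le t-t_0\le\tau/\varepsilon$, the bound $|\dot p|\le4\kappa|p|^2$ gives $p(t)=p(t_0)+O(\tau\varepsilon)$. Therefore

$$\dot\eta=\Xi(0)\big(p(t_0),0\big)+O\big((\tau+\delta)\varepsilon\big).$$

Over this interval, $\eta$ moves by at least $\tau(\kappa_2-O(\tau+\delta))$. If we fix $\tau$ small and then take $\delta$ small, this exceeds $2\delta$, a contradiction. By the first claim, only a null set of trajectories stays in $\mathcal B_\delta$. □

### 5.2 Proof of Theorem 3.6

Put $c=F_\phi(0)$ and $s=F_\phi(W\theta)-c$. All real scores equal $c$ and all generated scores equal $c+s$, so both losses are smooth functions of $(c,s)$. Let $\alpha(c,s)=\partial_sL_G$ and $\beta(c,s)=\partial_sL_C$. At $(c^*,0)$ these are the constants of section 3.2. Also $\partial_cL_C(c,0)=\bar\ell'(c)$. The flow is

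$$\dot\theta=-\alpha\,W^T\nabla F_\phi(W\theta),\qquad \dot W=\beta\,\nabla F_\phi(W\theta)\,\theta^T,\qquad \dot\phi=(\partial_cL_C)\nabla_\phi c+\beta\,\nabla_\phi s. \tag{8}$$

The output bias ensures that $\nabla_\phi c\ne0$. Hence the flat equilibrium $(0,0,\phi^*)$ has $\bar\ell'(c^*)=0$.

Write $f=f(\phi)=\nabla F_\phi(0)$ and $g=W^Tf$, so that $N=f(\phi^*)$. By proposition 3.5, we may assume

$$\alpha(c^*,0)=0,\qquad \beta(c^*,0)\ne0,\qquad f(\phi^*)\ne0 .$$

In each case below we use a manifold $\mathcal M$ of desirable equilibria on which $\ker J=T\mathcal M$. It is then enough to find, arbitrarily near the flat equilibrium, a nonempty open subset of $\mathcal M$ with the following property:

$(\ast)$ Zero is a semisimple eigenvalue of $J^\perp$ of constant positive multiplicity, and no other eigenvalue lies on the imaginary axis.

At a point of such a set, either some eigenvalue has positive real part or lemma 5.1(2) applies. Either way the point is repellent. Note that $(\ast)$ holds if $J^\perp$ vanishes throughout the set. Since $d\ge2$, it also holds if $J^\perp$ has rank one and nonzero trace throughout.

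**Case 1: $\bar\ell$ is constant near $c^*$.** Every nearby point $(0,0,\phi)$ is then a flat equilibrium. If $\alpha(c,0)\ne0$ for values of $c$ arbitrarily near $c^*$, we adjust the output bias and apply proposition 3.5 there.

Otherwise, the field vanishes locally on $\mathcal M=\{\theta=0\}$. The linearization of $\dot W$ is $\beta f\theta^T$, which is injective in $\theta$. So $\ker J=T\mathcal M$. Moreover,

$$J^\perp=-\partial_s\alpha(c,0)\,gg^T .$$

If $\partial_s\alpha(c,0)$ vanishes for all $c$ near $c^*$, then $J^\perp\equiv0$. If not, there are arbitrarily close open sets on which $\partial_s\alpha(c,0)\neq0$ and $g\ne0$. On these, $J^\perp$ has rank one and nonzero trace. In both situations $(\ast)$ holds.

**Case 2: $\bar\ell''(c^*)\neq0$.** The field vanishes on $\mathcal M=\{\theta=0,\ c=c^*\}$. We use $\theta$ and $\tilde c=c-c^*$ as normal coordinates. Let $\alpha_c$ and $\alpha_s$ be the partial derivatives of $\alpha$ at $(c^*,0)$. By (8), $\dot c$ is a smooth function of $(\phi,W\theta)$. Hence $J^\perp$ is given by

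$$\dot\theta=-(\alpha_c\tilde c+\alpha_s\,g\cdot\theta)\,g,\qquad \dot{\tilde c}=\mu\,\tilde c+b\cdot W\theta,$$

where $\mu=\bar\ell''(c^*)|\nabla_\phi c|^2\ne0$ and $b\in\mathbb R^m$ depend only on $\phi$.

A vector in $\ker J$ has $\theta=0$ by the equation for $\dot W$. It then has $\tilde c=0$, since $\mu\ne0$. So $\ker J=T\mathcal M$.

The map $J^\perp$ has rank at most two. Its characteristic polynomial is $x^{d-1}(x^2-t_1x+t_2)$, where

$$t_1=\mu-\alpha_s|g|^2,\qquad t_2=(W^Tf)\cdot(W^T\tilde b),\qquad \tilde b=\alpha_cb-\mu\alpha_sf .$$

For small $W$ we have $t_1\ne0$.

Suppose that $\tilde b(\phi)\ne0$ for some $\phi$ arbitrarily near $\phi^*$ with $c=c^*$. Choose a small $W$ with a single nonzero column, orthogonal to neither $f$ nor $\tilde b$. Near this point $t_1t_2\ne0$, so the quadratic factor has no root on the imaginary axis. The zero eigenvalue has algebraic multiplicity $d-1\ge1$, and it is semisimple by the rank bound. So $(\ast)$ holds.

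Otherwise, $\tilde b$ vanishes on $\mathcal M$ near the flat equilibrium. Then

$$\alpha_c\tilde c+\alpha_s\,g\cdot\theta=\frac{\alpha_c}\mu\,\big(\mu\tilde c+b\cdot W\theta\big).$$

So $J^\perp$ has rank one and trace $t_1\neq0$, and $(\ast)$ holds again. □

### 5.3 Proof of Theorem 3.7

We show that along almost any trajectory staying near the equilibrium, the squared generator error has infinite integral. We then build a bounded function that decreases at a rate at least proportional to this squared error, in the spirit of Chetaev's method [14].

**The vector field.** Let $\mathcal M=\mathcal M_G\times\mathcal M_D$, and let $r$ be the distance to it. On $\mathcal M$, the scores of all real and generated samples vanish. By compactness they are uniformly $O(r)$ nearby.

We have

$$\log\big(1\pm T(x)T(y)\big)=\pm\tfrac14C(x)C(y)+\text{terms of order at least four in the scores}.$$

Thus $L_G$ equals $-4\log2+s^2/4$ plus expectations of such terms. Differentiating the two losses gives

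$$\dot\theta=-\tfrac12\,s\,a+O(r^3),\qquad \dot\psi=-\tfrac12\nabla_\psi s-\tfrac12\big(\mathbb E_P+\mathbb E_{Q_\theta}\big)\big[T\,\nabla_\psi C\big]. \tag{9}$$

The second identity is exact. We will also use repeatedly that

$$s(\theta,\psi)=0\quad\text{for all }\theta\in\mathcal M_G\text{ and all }\psi. \tag{10}$$

**The linearization.** By (9) and (10), $J^\perp$ is block triangular on $\mathcal M$, as in [1, lemma 5.4]. Its diagonal blocks are $-\frac12aa^T$ on the normal space of $\mathcal M_G$, which contains $a$, and $-\frac12K_D$ on the normal space of $\mathcal M_D$.

Near the given equilibrium, $a\ne0$, and the second block is negative definite by (A1). So each normal generator direction orthogonal to $a$ extends uniquely to a vector of $\ker J^\perp$, and all kernel vectors arise in this way. Hence zero is semisimple with multiplicity $\operatorname{codim}\mathcal M_G-1\ge1$, and the other eigenvalues are negative.

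By lemma 5.1(1), it suffices to show that for small $\delta$ no trajectory can stay in $\mathcal B_\delta$ and satisfy (6). Suppose that one does, and consider large times.

Let $\nu=\theta-\pi(\theta)$, where $\pi$ is the nearest-point projection onto $\mathcal M_G$. At points of $\mathcal M$, the differential of $\nu$ is injective on $\ker J^\perp$, while the differential of $s$ vanishes on it. Expanding around $(0,0,\eta)$ and using (6), we get $|\nu|\asymp|p|$ and

$$\nu\neq0,\qquad r=O(|\nu|),\qquad s=O(|\nu|^2),\qquad \dot\theta=O(|\nu|^2). \tag{11}$$

All constants are independent of $\delta$.

**The generator error decays slowly.** By (10), $s(\theta-\nu,\psi)=0$. So $a\cdot\nu=s+O(|\nu|^2)=O(|\nu|^2)$. The gradient of $\frac12|\nu|^2$ with respect to $\theta$ is $\nu$, and (9) and (11) give

$$\tfrac d{dt}|\nu|^2=-s\,(a\cdot\nu)+O(|\nu|^4)=O(|\nu|^4).$$

Thus $|\nu|^{-2}$ grows at most linearly in time, and

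$$\int^\infty|\nu|^2\,dt=\infty. \tag{12}$$

**A decreasing function.** Put

$$\mathcal E=\big(\mathbb E_P+\mathbb E_{Q_\theta}\big)\big[C\tanh(C/2)\big]\ge0 .$$

By (A3), $w\cdot\nabla_wC=C$. So (9) gives the exact identity $\frac d{dt}|w|^2=-s-\mathcal E$. With $a^*=a(\theta^*,\psi^*)$, define

$$\Psi_1=|w|^2-\frac{2\,a^*\cdot\theta}{|a^*|^2},\qquad \Psi_2=(\psi-\psi^*)\cdot K_G\,\nu .$$

Since $a=a^*+O(\delta)$, equations (9) and (11) yield

$$\dot\Psi_1=-\mathcal E+s\Big(\frac{a^*\cdot a}{|a^*|^2}-1\Big)+O(|\nu|^3)=-\mathcal E+O(\delta|\nu|^2). \tag{13}$$

Next we estimate $\dot\Psi_2$. By (10), $\nabla_\psi s$ vanishes at $(\theta-\nu,\psi)$, so $\nabla_\psi s=K_G\nu+O(\delta|\nu|)$. Since $T^2\le\frac12CT$, the Cauchy–Schwarz inequality bounds the last term of (9) by $O(\sqrt{\mathcal E})$. Also $\dot\nu=O(|\nu|^2)$. Therefore

$$\dot\Psi_2=-\tfrac12|K_G\nu|^2+O\big(\sqrt{\mathcal E}\,|\nu|\big)+O(\delta|\nu|^2).$$

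The vector $\nu$ is normal to $\mathcal M_G$ at a point near $\theta^*$, so (A2) gives $|K_G\nu|^2\ge4\kappa_3|\nu|^2$ for some $\kappa_3>0$. By Young's inequality, there is a constant $\kappa_4>0$ with

$$\dot\Psi_2\le-\kappa_3|\nu|^2+\kappa_4\,\mathcal E+O(\delta|\nu|^2). \tag{14}$$

For small $\delta$, (13) and (14) give

$$\tfrac d{dt}\big(\kappa_4\Psi_1+\Psi_2\big)\le-\tfrac12\kappa_3|\nu|^2 .$$

The function $\kappa_4\Psi_1+\Psi_2$ is bounded on $\mathcal B_\delta$, which contradicts (12). Hence the equilibrium is repellent.

**The set of convergent trajectories.** Cover all equilibria satisfying the hypotheses by the interiors of countably many such boxes. A trajectory that converges to one of these equilibria stays in one box from some integer time on. At that time it lies in the null set of points that never leave the box. The time-$t$ maps of the flow are diffeomorphisms onto their images, so the corresponding initial points lie in a countable union of null sets. □
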